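# Online General Knapsack with Bounded Predictions: The Exact Ratio for Small and Divisible Items

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Online General Knapsack problem, items with a size and a value arrive one by one and must be packed or rejected at once. We study it under *bounded predictions*: all items are announced in advance, with each size correct up to a known factor $r\ge1$ and each value correct up to a known factor $s\ge 1$. Gehnen, Lotze and Rossmanith analyzed this model for items whose value equals their size and left the general problem open.

For divisible items, we prove that the optimal competitive ratio is exactly
$$\frac{rs\,\ln(rs)}{rs-1}$$
whenever $rs>1$, for deterministic and randomized algorithms alike. The same ratio is optimal for indivisible items in the limit of small sizes. No common bound on the values or densities of different items is assumed. The optimal algorithm solves the offline problem at every level of optimism about the remaining items and keeps in reserve an average of the space that these solutions give to the future.

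For indivisible items of arbitrary size, the formula determines the randomized ratio up to a factor of 2. The deterministic ratio lies between $s\lceil r\rceil$ and $s(r+2)$, and it equals $2s$ for $1<r\le 3/2$.

**Keywords and phrases** Online problem, General Knapsack, Bounded Predictions, Competitive Analysis

## 1 Introduction

The Online General Knapsack problem asks for a most valuable packing of a knapsack of unit capacity when each item must be decided on before the next one is seen. Without further information, no algorithm has a bounded competitive ratio [13]. Randomization does not help [4], and neither does splitting items: whatever an algorithm packs, far more valuable items may follow.

The standard remedy, due to Zhou, Chakrabarty and Lukose [14], assumes that all items are small and that all *densities* (value divided by size) lie in a known range $[L,U]$. The optimal ratio is then $1+\ln(U/L)$. This bound depends on how much the items differ from one another, which need not reflect how little is known about them. A carrier may serve contracts whose rates differ by orders of magnitude, and still know the volume and revenue of each contract to within ten percent.

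The *bounded predictions* of Gehnen, Lotze and Rossmanith [8] describe this kind of knowledge. The whole instance is announced, together with a bound on the relative error. They study the *simple* knapsack problem, in which value equals size, and propose the general problem as the next step. They also observe that one must then decide which attributes of an item are predicted.

We let both size and value be predicted, each with its own distortion. The two errors act differently. An error in the values changes which items are worth packing, while an error in the sizes also changes how much room the others have. Nevertheless, for small or divisible items, the optimal ratio depends only on the product of the two distortions and has a closed form over the entire range.

## 2 Problem Definitions and Notation

▶ **Definition 1** (Online General Knapsack with Bounded Predictions). *Let $r,s\ge1$ be the* size distortion *and the* value distortion. *An algorithm is given $r$, $s$ and a pair $(w_i^-,v_i^-)$ of positive numbers for each of $n$ items. The items then arrive one after another. When item $i$ arrives, it reveals its actual size and value*
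$$w_i\in[w_i^-,\min(rw_i^-,1)],\qquad v_i\in[v_i^-,sv_i^-],$$
*and the algorithm irrevocably packs a fraction $x_i$ of it. The aim is to maximize the* gain *$\sum_i x_iv_i$ subject to $\sum_i x_iw_i\le1$. Items are* divisible *if $x_i\in[0,1]$ is allowed and* indivisible *if $x_i\in\{0,1\}$ is required.*

An algorithm is *$c$-competitive* if its expected gain is at least $\mathrm{OPT}/c$ on every instance, where OPT is the offline optimum. The instance is fixed independently of the algorithm's random choices. We write $\mathrm{OPT}_f\ge\mathrm{OPT}$ for the offline optimum with divisible items.

Our algorithms need to know which announced item has just arrived, but they do not need to know the arrival order in advance. Our lower bounds hold even if the order is known.

We write $w_i^+:=rw_i^-$, which may exceed 1, and
$$t:=rs,\qquad \varphi(t):=\frac{t\ln t}{t-1},\qquad \varphi(1):=1 .$$
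The density $d_i:=v_i/w_i$ lies in $[d_i^-,td_i^-]$, where $d_i^-:=v_i^-/w_i^+$. Finally, $(a)^+:=\max(a,0)$.

## 3 Related Work and Our Contributions

Algorithms with predictions of unknown quality were popularized by Lykouris and Vassilvitskii [12]. A known bound on the distortion was used for scheduling by Azar, Leonardi and Touitou [1], and for the simple knapsack problem in [8]. Balabán et al. [2] study the simple problem with additive errors.

For the general problem, other kinds of predictions have been considered.

- Im et al. [9] predict an interval for the total size of the items of each density. Lan et al. [11] use similar demand bounds in revenue management. In both works, the uncertain quantity is the amount that arrives at each given density.
- Boyar, Favrholdt and Larsen [5] consider unit values and predict the average item size in an optimal solution.
- Daneshvaramoli et al. [6] predict an interval $[\ell,u]$ containing the lowest density in the fractional optimum, and prove a tight ratio of $2+\ln(u/\ell)$ for divisible items. For $r=1$, this gives a ratio of $2+\ln s$ in our model. For $r>1$ it gives no bound in terms of $r$ and $s$, because dense items may or may not fill the knapsack and the next items may be arbitrarily sparse.

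For divisible items, a ratio of $t$ is trivial: pack the solution that is optimal for the sizes $w_i^+$ and values $v_i^-$. Our main result is the exact answer.

▶ **Theorem 2.** *Let $r,s\ge1$. For divisible items, the optimal competitive ratio is exactly $\varphi(rs)$, for both deterministic and randomized algorithms. For indivisible items of size at most a known $\varepsilon$, the optimal deterministic and randomized ratios both converge to $\varphi(rs)$ as $\varepsilon\to0$.*

Theorem 2 follows from Theorems 7, 9 and 11. Table 1 lists all our bounds.

**Table 1** Optimal competitive ratios, where $t=rs$.

| Items | Deterministic | Randomized |
|---|---|---|
| divisible | $\varphi(t)$ | $\varphi(t)$ |
| indivisible, size at most $\varepsilon\le\frac12$ | tends to $\varphi(t)$ as $\varepsilon\to0$ | in $[\varphi(t),\ \varphi(t)/(1-\varepsilon)]$ |
| indivisible, any size | in $[s\lceil r\rceil,\ s(r+2)]$; exactly $2s$ if $1<r\le\frac32$ | in $[\varphi(t),\ 2\varphi(t)]$; at least $2$ if $r>1$ |

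For $t>1$ we have $\ln t<\varphi(t)<1+\ln t$. Thus the distortion replaces the density range $U/L$ of [14], however large that range is. In the notation of [8], if one attribute is exact and the other is distorted by $\frac{1+\delta}{1-\delta}$, the ratio is
$$\frac{1+\delta}{2\delta}\ln\frac{1+\delta}{1-\delta}=1+\delta+O(\delta^2).$$
For $\delta=\frac12$, it is about $1.65$, compared with the trivial bound of $3$. Since the cases $r=1$ and $s=1$ are included, Theorem 2 also covers predicted densities with exact sizes or exact values. Our algorithms do not exploit value being equal to size, and we do not improve the bounds of [8] for that special case.

Several ingredients have precedents.

- Averaging over a logarithmic scale is familiar from one-way trading, studied by El-Yaniv et al. [7]. Our main lower bound is a one-way trading instance with a sinking price range.
- Slowly drifting predictions appear in a deterministic lower bound for spanning trees by Berg et al. [3].
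- Rounding by density classes follows [6], and tracking a distribution of knapsack loads follows Jiang, Ma and Zhang [10].
- The use of two knapsacks, and of a hidden fitting pair of items near size $\frac12$, goes back to Böckenhauer et al. [4].

The main new ingredient is the reservation rule of Algorithm 1 together with its analysis. Section 4 develops that analysis, Sections 5 and 6 contain the upper and lower bounds, and Section 7 lists open problems.

## 4 Structural Observations

Throughout this section, $t>1$, and items are numbered in order of arrival.

For a *level of optimism* $u\in[1,t]$, let $\omega(u):=\min(1,s/u)$. The *forecast* of item $j$ at level $u$ has
$$\text{size }\ \omega(u)\,w_j^+,\qquad\text{value }\ u\,\omega(u)\,v_j^-,\qquad\text{density }\ u\,d_j^- .$$
As $u$ grows, the value first rises from $v_j^-$ to $sv_j^-$, and then the size falls from $w_j^+$ to $w_j^-$.

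The *hybrid instance* $H_i(u)$ consists of *past* and *future* items. The past items are the actual items $1,\dots,i$ and a dummy item of size 2 and value 0. The future items are the forecasts of the items $i+1,\dots,n$ at level $u$.

We solve a hybrid instance greedily. We sort its items by decreasing density, breaking ties in favor of past items and then by index, and fill the knapsack fractionally in this order. The dummy ensures that the knapsack becomes full. In this solution, let

- $y_i(u)$ be the space given to future items, and
- $P_i(u)$ be the value obtained from past items.

For every $u$, we have
$$y_0(u)\le1,\qquad y_n(u)=0,\qquad P_0(u)=0,\qquad P_n(u)=\mathrm{OPT}_f. \tag{1}$$

We now fix an item $i$ and compare $H_{i-1}(u)$ with $H_i(u)$. For the rest of the section, we measure sizes in units of $w_i^+$ and values in units of $v_i^-$, and we rescale the capacity accordingly. We drop the index $i$ and write $\omega$ for $\omega(u)$. The forecast of the item then has size $\omega$ and density $u$, and
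$$\tfrac1r\le w\le1,\qquad 1\le v\le s,\qquad 1\le d=\tfrac vw\le t,\qquad \omega\ge\tfrac1r,\qquad u\omega\ge1. \tag{2}$$

We reveal the item gradually. For $\tau\in[0,1]$, let $H(\tau,u)$ be the hybrid instance in which it is replaced by two pieces: a past piece of size $\tau w$ and density $d$, and a future piece of size $(1-\tau)\omega$ and density $u$. This interpolates between $H_{i-1}(u)$ and $H_i(u)$.

The *critical item* of $H(\tau,u)$ is the first item in the greedy order at which the cumulative size exceeds the capacity. Let $\lambda=\lambda(\tau,u)$ be its density. We define functions $\beta$ and $\Delta$ of $(\tau,u)$ as follows, where $[\cdot]$ denotes an indicator.

- If the critical item is a future item, then
$$\beta=w\,[d\ge\lambda],\qquad \Delta=v\,[d\ge\lambda]. \tag{F}$$
- If the critical item is a past item, then
$$\beta=\omega\,[u>\lambda],\qquad \Delta=(v-\lambda w)^++\lambda\omega\,[u>\lambda]. \tag{P}$$

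Both functions are nonnegative, bounded and measurable. The first lemma says that they are the rates at which the future releases space and the past gains value.

▶ **Lemma 3.** *For every $u\in[1,t]$,*
$$y_{i-1}(u)-y_i(u)=\int_0^1\beta\,d\tau\qquad\text{and}\qquad P_i(u)-P_{i-1}(u)=\int_0^1\Delta\,d\tau .$$

**Proof.** The greedy order does not depend on $\tau$, and all cumulative sizes are affine in $\tau$. Hence the greedy solution is continuous and piecewise linear in $\tau$, and the critical item changes only finitely often. Consider an open interval on which it does not change. Let $X\in\{0,1\}$ indicate whether the past piece precedes the critical item, and let $Z$ indicate the same for the future piece.

Suppose that the critical item is a future item. Then $X=[d\ge\lambda]$. The packed past items are those preceding the critical item, and they are packed completely. Their size grows at rate $wX$ and their value at rate $vX$. The future receives the remaining space, which proves (F).

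Suppose that the critical item is a past item. Then $Z=[u>\lambda]$. The packed future items are those preceding the critical item, so their size falls at rate $\omega Z$. The packed size of the critical item changes at rate $\omega Z-wX$. The value of the past therefore grows at rate
$$vX+\lambda(\omega Z-wX)=X(v-\lambda w)+\lambda\omega Z .$$
As $X=1$ implies $d\ge\lambda$ and $X=0$ implies $d\le\lambda$, the first term equals $(v-\lambda w)^+$. ◀

From now on we fix $\tau\in(0,1)$ and regard $\lambda$, $\beta$ and $\Delta$ as functions of $u$. The critical density may drop suddenly when forecast sizes shrink, but it can only rise slowly.

▶ **Lemma 4.** *The range $[1,t]$ splits into finitely many intervals, in the interior of each of which the critical item is fixed. There, $\lambda$ is constant if this item is a past item, and proportional to $u$ if it is a future item. Moreover, $\lambda$ never jumps upwards.*

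**Proof.** The greedy order changes only at the finitely many levels where the density of a future item meets that of a past item. Between these levels, each cumulative size is monotone in $u$. This proves the first two claims.

For the last claim, note that $\lambda(u)$ is the least $\theta\ge0$ such that the items of density greater than $\theta$ fit together. When the level rises from $u$ to $u'$, no size grows, and no density grows by a factor of more than $u'/u$. Hence $\lambda(u')\le\frac{u'}{u}\lambda(u)$. ◀

The next two lemmata bound the growth of the value of the past, first by the value of the item and then by the space that the future releases.

▶ **Lemma 5.** $\displaystyle\int_1^t\frac{\Delta}{u^2}\,du\le v\ln t$.

**Proof.** Let $h(u):=u\omega+(1-u/r)^+$, so that $h\ge1$. We claim that $\Delta\le vh$.

In case (F), and in case (P) with $\lambda\ge u$, we have $\Delta\le v$. In case (P) with $\lambda<u$, the inequalities (2) give
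$$\Delta=\max\{\lambda\omega,\ v+\lambda(\omega-w)\}\le\max\{u\omega,\ v+u(\omega-\tfrac1r)\}\le v\max\{u\omega,\ 1+u\omega-\tfrac ur\}= vh .$$

Since $u\omega=\min(u,s)$,
$$\int_1^t\frac{h}{u^2}\,du=\Big(\ln s+1-\frac1r\Big)+\Big(1-\frac1r-\frac{\ln r}{r}\Big).$$
This is at most $\ln s+\ln r=\ln t$ by the elementary inequality $\ln r\ge 2\frac{r-1}{r+1}$ for $r\ge1$. ◀

▶ **Lemma 6.** $\displaystyle\int_1^t\frac{\Delta}{u^2}\,du\le d\int_1^t\frac{\beta}{u}\,du$.

**Proof.** Let $K:=d\beta/u-\Delta/u^2$. We have to show that $\int_1^tK\,du\ge0$. The integrand can be negative, so we use the potential
$$Q(u):=v\Big(1-\frac{m(u)}{d}\Big)^{+}\Big(1-\frac1u\Big),\qquad\text{where } m(u):=\max(\lambda(u),u).$$
We have $Q(1)=0$, and $Q(t)=0$ because $m(t)\ge t\ge d$.

Refine the intervals of Lemma 4 so that $\lambda-u$, $\lambda-d$ and $u-d$ have constant sign in the interior of each. Then $Q$ is smooth in each interior. By Lemma 4, it can only jump upwards. Hence $\int_1^tQ'\,du\le Q(t)-Q(1)=0$, and it suffices to prove that $K+Q'\ge0$ in each interior.

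Substituting (F) and (P) gives
$$u^2K=\begin{cases}v(u-1)\,[d\ge\lambda]&\text{in case (F)},\\ -w(d-\lambda)^+&\text{in case (P) with }\lambda\ge u,\\ (du-\lambda)\,\omega-w(d-\lambda)^+&\text{in case (P) with }\lambda<u.\end{cases}\tag{3}$$

**Case 1: $m\ge d$.** Here $Q'=0$. The first line of (3) is nonnegative. The second is zero, since there $\lambda=m\ge d$. In the third line, $du-\lambda$ is positive and at least $u(d-\lambda)$. Together with $u\omega\ge1\ge w$, this gives $(du-\lambda)\omega\ge w(d-\lambda)^+$.

**Case 2: $m<d$.** Here $\lambda<d$, $u<d$ and
$$Q'=\frac{v}{u^2}\Big(1-\frac md\Big)-\frac{vm'}{d}\Big(1-\frac1u\Big).$$

**Case 2.1: (P) holds with $\lambda\ge u$.** Then $m=\lambda$ is constant, so $Q'=w(d-\lambda)/u^2=-K$.

**Case 2.2: (F) holds, or (P) holds with $\lambda<u$.** Then $m$ is proportional to $u$. Substituting $m'=m/u$ yields
$$Q'=\frac v{u^2}-\frac{vm}{du}.$$
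We claim that $u^2K\ge v(u-1)$. In case (F), this is an equality. In case (P), we have $w\le1$ and $w=v/d<s/u$, so $w\le\omega$. Therefore
$$u^2K\ge(du-\lambda)w-w(d-\lambda)=v(u-1).$$
In both cases, $K+Q'\ge\frac vu\big(1-\frac md\big)\ge0$. ◀

## 5 Upper Bounds

We return to the original units. If $t=1$, the instance is known and divisible items can be packed optimally. For $t>1$, our algorithm maintains the *reserve*
$$R_i:=\frac1{\ln t}\int_1^t y_i(u)\,\frac{du}{u}.$$
This is the average space that the hybrid solutions give to the future when $\ln u$ is uniform on $[0,\ln t]$. It depends only on the revealed items and on the predictions for the others. Each arriving item may use the space that its arrival releases from the reserve.

**Algorithm 1** $\varphi(t)$-competitive algorithm for divisible items.

```
1: Compute R_0.
2: for each arriving item i do
3:     Compute R_i and let b_i := R_{i-1} - R_i.
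4:     Pack the fraction x_i := min(1, b_i / w_i) of item i.
```

The function $y_i$ has polynomially many pieces, each constant or proportional to $1/u$. Thus $R_i$ can be computed with polynomially many arithmetic operations and logarithms.

▶ **Theorem 7.** *For divisible items and $t>1$, Algorithm 1 produces a feasible packing with gain at least $\mathrm{OPT}_f/\varphi(t)$.*

**Proof.** By Lemma 3 and $\beta\ge0$, every $b_i$ is nonnegative. By (1),
$$\sum_ix_iw_i\le\sum_ib_i=R_0-R_n\le1,$$
so the packing is feasible.

Fix $i$ and integrate Lemmata 5 and 6 over $\tau$. Exchanging the integrals and applying Lemma 3 gives
$$\int_1^t\frac{P_i(u)-P_{i-1}(u)}{u^2}\,du\ \le\ \ln t\cdot\min(v_i,\ d_ib_i)\ =\ \ln t\cdot x_iv_i .$$
Both sides are values, so the change of units in Section 4 does not affect this inequality. Summing over $i$ and using (1), we obtain
$$\Big(1-\frac1t\Big)\mathrm{OPT}_f\le\ln t\cdot\sum_ix_iv_i. \qquad ◀$$

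The only properties of the *other* items used in Section 4 are that their forecast sizes do not increase with $u$ and that their forecast densities are proportional to $u$. Theorem 7 therefore also holds if each item has its own known distortions with $r_is_i\le t$. One enlarges $s_i$ to $t/r_i$ and defines the forecast of item $i$ with $r_i$ and $s_i$.

We next turn to indivisible items, beginning with randomized algorithms.

▶ **Theorem 8.** *For indivisible items, there is a randomized $2\varphi(t)$-competitive algorithm. If all sizes are at most a known $\varepsilon<1$, there is also a randomized $\frac{\varphi(t)}{1-\varepsilon}$-competitive algorithm.*

**Proof.** We simulate the divisible algorithm and maintain a family of knapsacks indexed by a real interval. The actual algorithm follows one of them, chosen uniformly at the start. At any time, the index interval consists of finitely many half-open subintervals on which the contents are identical.

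*Sizes at most $\varepsilon$.* Use the index interval $[0,1)$. Put item $i$ into a least loaded set of knapsacks of measure $(1-\varepsilon)x_i$. By induction, any two loads differ by at most $\varepsilon$. The average load is at most $1-\varepsilon$, so no knapsack overflows. Each item is packed with probability $(1-\varepsilon)x_i$.

*Arbitrary sizes.* Use the index interval $[0,2)$. Among the knapsacks with room for item $i$, put it into the leftmost ones, up to measure $x_i$. If this always succeeds, each item is packed with probability $x_i/2$.

Suppose that it first fails for an item of size $w$ and fraction $x$. Let $F$ be the set of knapsacks with load greater than $1-w$. Its measure $N$ satisfies $2\ge N>2-x\ge1$. Let $a>1-w$ be the least load in $F$. We claim that the integral of the load over $F$ is at least
$$N-1+(2-N)a. \tag{4}$$

If $a\ge\frac12$, this follows from $Na=2a(N-1)+(2-N)a$.

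If $a<\frac12$, let $F'\subseteq F$ consist of the knapsacks with load at most $1-a$. Take an item $j$ contained in the rightmost subinterval of $F'$. Every knapsack of $F'$ that had room for $j$ also received $j$. Since $w_j\le1-a$, this applies to a knapsack of load $a$, and hence $w_j\le a$. But then all of $F'$ had room for $j$, so $F'$ has measure at most $x_j\le1$. The integral of the load over $F$ is thus at least $a+(1-a)(N-1)$, which equals (4).

Now (4) is at least $1-(2-N)w>1-xw$. However, the integral of the load over all knapsacks is the size of the earlier fractional packing, which is at most $1-xw$. This is a contradiction. ◀

For small items, randomness is unnecessary. Some care is needed because a small item may still carry most of the value.

▶ **Theorem 9.** *Let $0<\eta<\min(\frac12,\frac1{\varphi(t)})$ and $k:=\lceil\ln(t/\eta^2)/\ln(1+\eta)\rceil$. For indivisible items of size at most $\varepsilon\le\eta/k$, there is a deterministic algorithm with competitive ratio at most*
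$$\frac{1+\eta}{(1-2\eta)(1-\eta\varphi(t))}\,\varphi(t).$$

**Proof.** Let $L$ be the fractional optimum for the sizes $w_i^+$ and values $v_i^-$. Then $L\le\mathrm{OPT}_f\le tL$. For the second inequality, scale an optimal fractional solution by $1/r$.

The algorithm packs all items of density greater than $tL/\eta$. Their total size is less than $\eta$, since otherwise $\mathrm{OPT}_f>tL$. It rejects all items of density at most $\eta L$. These contribute at most $\eta\,\mathrm{OPT}_f$ to the gain of the divisible algorithm.

Divide the remaining densities into $k$ classes, each spanning a factor of at most $1+\eta$. For a class, let $A$ be the size that we have packed from it. Let $B$ be the size that the divisible algorithm has packed from it, including its decision on the current item. We pack the current item exactly if $A<(1-2\eta)B$. By induction, after each step
$$(1-2\eta)B\le A\le(1-2\eta)B+\varepsilon .$$
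The total size is therefore at most $\eta+(1-2\eta)+k\varepsilon\le1$, and the gain is at least
$$\frac{1-2\eta}{1+\eta}\Big(\frac1{\varphi(t)}-\eta\Big)\mathrm{OPT}_f. \qquad ◀$$

For deterministic algorithms and items of arbitrary size, the ratio grows linearly in each distortion, and a different algorithm is appropriate.

▶ **Theorem 10.** *For indivisible items of arbitrary size, there is a deterministic $s(r+2)$-competitive algorithm. If $r\le\frac32$, there is a deterministic $2s$-competitive algorithm.*

**Proof.** Treating the announced values as the actual ones loses a factor of at most $s$. We may thus assume that $s=1$.

Let $O$ be a most valuable set with $w^-(O)\le1$. Its value is at least OPT. Call a set $S$ *safe* if it is a singleton or if $w^+(S)\le1$. A safe set always fits. Partition $O$ into the least possible number $\ell$ of safe sets.

If $r\le\frac32$, every set with $w^-(S)\le\frac23$ is safe, and we claim that $\ell\le2$. If some item of $O$ has $w_i^-\ge\frac13$, split it off. Otherwise, unless $O$ is already safe, split off a minimal subset of announced size at least $\frac13$. Both resulting parts are safe, and packing the more valuable one is 2-competitive.

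For general $r$, let $c:=r+2$ and scale the values so that $O$ has value $c$. If some safe set has value at least 1, we pack it and are done. Otherwise, every item has value less than 1, and $\ell>c\ge3$.

By minimality of $\ell$, any two parts together have $w^+$-size greater than 1. As $\ell\ge4$ and $w^+(O)\le r$, it follows that $r>2$. Also, at most one part has $w^+$-size below $\frac12$. The sum of $\max(w^+(S),\frac12)$ over all parts $S$ is therefore at most $r+\frac12$. Hence some part $S$, of value $g<1$ and with $z:=w^+(S)$, satisfies
$$\max(z,\tfrac12)\le\kappa g,\qquad\text{where }\kappa:=\frac{r+1/2}{c}<1 .$$

Let $\theta:=(c-1)g$. We claim that
$$\theta(1-\kappa g)\ge2-g. \tag{5}$$
The difference of the two sides is concave in $g$, and $g\in[\frac1{2\kappa},1]$. At the two endpoints, the difference equals $\frac{(r-1)(r-2)}{4r+2}$ and $\frac{r-1}{2(r+2)}$. Both are positive, which proves (5).

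The algorithm packs $S$. It also packs any other item of density at least $\theta$, provided that the total size of these additional items stays at most $1-z$. If the final gain ALG is at least 1, we are done.

Otherwise, the additional items have total value less than $1-g$. Together with any further item of density at least $\theta$, they have value less than $2-g$. By (5), their combined size is then less than $(2-g)/\theta\le1-z$. So no item of density at least $\theta$ was rejected, and
$$\mathrm{OPT}\le\mathrm{ALG}+\theta\le c\cdot\mathrm{ALG},$$
because $\mathrm{ALG}\ge g$. ◀

## 6 Lower Bounds

We first match Theorem 7. The announced densities sink slowly, while the actual densities make random upward excursions. No algorithm can profit from these excursions in expectation, but the offline solution takes the highest one.

▶ **Theorem 11.** *For all $r,s\ge1$ and $\varepsilon\in(0,1]$, no randomized algorithm has a competitive ratio below $\varphi(rs)$. This holds for both divisible and indivisible items, even if all sizes are at most $\varepsilon$.*

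**Proof.** We may assume that $t>1$. Fix integers $m\ge2$ and $N>r/\varepsilon$, and let $\gamma:=t^{1/m}$ and $a_k:=\gamma^{-k}$.

The instance has phases $k=1,\dots,m$. Each phase has $m$ blocks of $N$ items, and every item of phase $k$ is announced as
$$w^-=\frac1N,\qquad v^-=\frac{ra_k}{N}.$$
Such an item can take any density in $[a_k,ta_k]$. For each of these densities, fix a permitted size and value that realize it. All items of a block will be identical, and we call their density the *price* of the block.

The phases are generated independently. The first price of phase $k$ is $a_{k-1}$. If the current price is $p$, the next price in the phase is
$$\gamma p\ \text{ with probability }\ \frac{p-a_k}{\gamma p-a_k},\qquad\text{and } a_k\text{ otherwise}.$$
In particular, a price of $a_k$ persists until the phase ends. The highest possible price in phase $k$ is $\gamma^{m-1}a_{k-1}=ta_k$, so the predictions are respected.

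*The gain of an algorithm.* Within a phase, the expected next price equals the current price. Between phases, the price does not increase. The sequence $p_1,p_2,\dots$ of block prices is thus a supermartingale with $p_1=1$.

Fix a deterministic algorithm, which may divide items. Let $G_j$ be its gain and $C_j$ its free capacity after block $j$. Then
$$G_{j+1}+C_{j+1}p_{j+1}=G_j+C_jp_{j+1}.$$
Hence $G_j+C_jp_j$ is also a supermartingale, and it starts at 1. The expected gain is therefore at most 1. By averaging, the same holds for randomized algorithms.

*The optimum.* Let $M$ be the highest price. Each block has total size at least 1, and its items have size at most $r/N$. Thus $\mathrm{OPT}\ge(1-r/N)M$, even for indivisible items.

Consider $\theta=\gamma^j$ with $1\le j\le m$. Only the phases $k\le m-j$ can reach the price $\theta$. Multiplying the transition probabilities shows that phase $k$ does so with probability $(a_{k-1}-a_k)/(\theta-a_k)$. As $a_{m-j}=\theta/t$,
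$$\Pr[M\ge\theta]=1-\prod_{k=1}^{m-j}\frac{\theta-a_{k-1}}{\theta-a_k}=1-\frac{\theta-1}{\theta-\theta/t}=\frac{t-\theta}{(t-1)\theta}.$$
It follows that
$$\mathbb E[M]=1+\sum_{j=1}^m(\gamma^j-\gamma^{j-1})\frac{t-\gamma^j}{(t-1)\gamma^j}=\frac{t}{t-1}\,m\big(1-t^{-1/m}\big).$$

Every competitive ratio is at least $(1-r/N)\,\mathbb E[M]$, which tends to $\varphi(t)$ as $m,N\to\infty$. ◀

With large indivisible items, a deterministic algorithm suffers both distortions in full.

▶ **Theorem 12.** *For indivisible items of arbitrary size, no deterministic algorithm has a competitive ratio below $s\lceil r\rceil$.*

**Proof.** Let $k:=\lceil r\rceil$, $\eta\in(0,1)$ and $N\in\mathbb N$. Announce items $0,\dots,N+k$ with $w_i^-=1/k$ and $v_i^-=(1-\eta)^i$. Until the algorithm packs an item, reveal size $r/k$ and value $v_i^-$. Afterwards, reveal size $1/k$ and value $sv_i^-$.

**Case 1: The first packed item has index $i\le N$.** No further item fits, since $r+1>k$. The next $k$ items fit together and have total value at least $ks(1-\eta)^{i+k}$. The ratio is at least $ks(1-\eta)^k$.

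**Case 2: No item of index at most $N$ is packed.** The gain is at most $ks(1-\eta)^{N+1}$, while $\mathrm{OPT}\ge1$.

Letting first $N\to\infty$ and then $\eta\to0$ proves the claim. ◀

Finally, the factor 2 in Theorem 8 cannot be replaced by a smaller constant, because $\varphi(t)\to1$ as $t\to1$.

▶ **Theorem 13.** *For indivisible items of arbitrary size and $r>1$, no randomized algorithm has a competitive ratio below 2.*

**Proof.** Choose $\eta>0$ with $\frac12+\eta\le r(\frac12-\eta)$. Announce $n+1$ items with $w_i^-=\frac12-\eta$ and $v_i^-=1$. All actual values are 1. Draw $J$ uniformly from $\{1,\dots,n\}$ and reveal the sizes
$$w_i=\tfrac12+\tfrac{\eta}{i+1}\ \ (i\le J),\qquad w_{J+1}=\tfrac12-\tfrac\eta{J+1},\qquad w_i=\tfrac12+\eta\ \ (i>J+1).$$
Only the items $J$ and $J+1$ fit together, so $\mathrm{OPT}=2$.

On the sequence of sizes $\frac12+\frac\eta{i+1}$, a deterministic algorithm packs at most one item. It therefore packs item $J$ for at most one value of $J$, and its expected gain is at most $1+1/n$. By averaging, this also holds for randomized algorithms. Let $n\to\infty$. ◀

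## 7 Open Problems

For indivisible items of arbitrary size, our bounds leave a factor of at most 2 in the randomized case and an additive gap of at most $2s$ in the deterministic case. We do not know the exact ratios in general.

If densities are known exactly and sizes are distorted by $r$, then values are distorted by $r$ as well. Theorem 7 gives the ratio $\varphi(r^2)$ for divisible items, but it ignores the dependence between the two errors, and Theorem 11 does not apply. The exact ratio for this variant remains open.

A divisible item can be viewed as the concave return function $z\mapsto\min(d_iz,v_i)$ of the space $z$ that it receives. It would be interesting to know whether $\varphi(t)$ is still achievable for arbitrary concave return functions that are predicted pointwise up to a factor of $t$.
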